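# Instance-optimal k-center and diameter estimation in sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract** Accurate sliding window algorithms for general metric spaces are usually analyzed through worst-case parameters such as the doubling dimension. We characterize the memory needed on each individual stream, for algorithms that access the metric through distances between stored points. Let $M_\epsilon$ be the least expected number of points that a $(1+\epsilon)$-approximate algorithm can hold after a given stream. The algorithm may be randomized and designed for that stream, but it must be correct on all streams. For the diameter, for every constant $\lambda>4$ and small enough $\epsilon$, one deterministic $(1+\lambda\epsilon)$-approximate algorithm uses $O((M_\epsilon+1)\log(1/\epsilon))$ memory on every stream at every time. For k-center we obtain ratio $1+O(\epsilon)$, with exhaustive search at query time, in memory $O((M_\epsilon+k)\log(1/\epsilon)+k\log\alpha_W)$, where $\alpha_W$ is the aspect ratio of the window. For the diameter, we prove that the logarithmic factor is optimal and that the loss in accuracy has a threshold at $\lambda=3$. Above it, memory quadratic in $M_\epsilon$ suffices. Below it, every algorithm needs memory polynomial in the window length on some stream where a $(1+\epsilon)$-approximate algorithm never holds more than seven points.

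**Keywords** K-center · Diameter estimation · Sliding window model · Instance optimality · Coreset · Lower bounds

## 1 Introduction

In the sliding window model [6], an algorithm reads a stream and answers queries about the window $W$ of its last $N$ items, using much less memory than the window would occupy. For points of a metric space, two basic queries ask for the diameter of $W$ and for a k-center clustering of $W$.

Pellizzoni, Pietracaprina and Pucci [14] answer both queries from a coreset, with a memory bound of $O(k(c/\epsilon)^{D_W}\log\alpha_W)$. Here $c$ is a constant, and $D_W$ and $\alpha_W$ are the doubling dimension and the aspect ratio of the window. Their algorithms know neither parameter, so they adapt to the complexity of the data. They ask whether other techniques, such as randomization, can reduce the exponential dependence on $D_W$.

The doubling dimension, however, does not determine how hard a window is. We will see that $N$ points at mutual distance 1 force every accurate diameter algorithm to hold $\Omega(N)$ points. If every second point is replaced by a copy of one point at distance $1/\epsilon$ from the rest, the doubling dimension hardly changes, but the memory needed no longer depends on $N$. We therefore ask how much memory each particular stream requires, and whether one algorithm can meet this requirement on all streams at once.

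### 1.1 Related work

For general metrics, Cohen-Addad et al. [5] give a $(3+\epsilon)$-approximation for the diameter and a $(6+\epsilon)$-approximation for k-center. These use $O(\epsilon^{-1}\log\alpha)$ and $O(k\epsilon^{-1}\log\alpha)$ points, where $\alpha$ is the aspect ratio of the stream. Giliberti et al. [10] recently improved the k-center ratio to $4+\epsilon$ with $O(k^2\epsilon^{-1}\log\alpha)$ memory. They also obtain ratio $2+\epsilon$ with $O(k\sqrt{N\epsilon^{-1}\log\alpha})$ memory, and prove that ratio 4 requires $\Omega(\sqrt{kN})$ points.

Ratio $1+\epsilon$ is attainable with memory exponential in the dimension, both in Euclidean spaces [4] and in doubling metrics [8, 14]. For k-center with outliers, de Berg et al. [7] prove a matching lower bound for a class of deterministic algorithms. These lower bounds are all proved on specially constructed streams.

Instance optimality was introduced by Fagin et al. [9], and Afshani et al. [1] developed it for the running time of geometric algorithms. The closest work on streaming memory is by Blum et al. [2]. They try to maintain an approximate convex hull in space comparable to the smallest such hull. They show that this is impossible in their one-pass model, and they solve relaxed versions. We are not aware of an earlier instance-optimal algorithm for sliding windows.

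We use several known ideas. Attraction points and representatives come from [5], and their use at a fine radius from [14]. A pruned list of greedy scans appears in [10], and our first pruning rule follows smooth histograms [3]. Starting a new guess from a finer summary goes back to [12, 13]. Comparing an execution with its counterpart on a perturbed metric is the lower bound method of [5, 10].

### 1.2 Our contribution

We work in the distance oracle model of [5, 10]. For a stream $S$, let $M_\epsilon(S)$ be the least expected number of points held after $S$ by a $(1+\epsilon)$-approximate algorithm for the diameter. Define $M_{\epsilon,k}(S)$ in the same way for k-center. The competing algorithms may be randomized, may be designed for $S$, and have unlimited time and auxiliary storage. They must be correct on all metric streams. For small enough $\epsilon$, we prove the following.

- **A lower bound for every stream.** An explicit packing number $\nu_\epsilon$ of the window satisfies $(\nu_\epsilon-1)/3\le M_\epsilon\le\nu_{\epsilon/2}$ (Theorem 1). A similar lower bound holds for k-center (Theorem 2). For the diameter, it also holds in bits against arbitrary algorithms, on some isometric copy of the stream (Theorem 3).
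- **Instance-optimal algorithms.** For every constant $\lambda>4$, a deterministic $(1+\lambda\epsilon)$-approximate diameter algorithm always uses $O((M_\epsilon+1)\log(1/\epsilon))$ memory (Theorem 5). A deterministic $(1+36\epsilon)$-approximate k-center algorithm, with exhaustive search at query time, always uses memory (Theorem 4)
$$O\big((M_{\epsilon,k}+k)\log(1/\epsilon)+k\min\{M_{\epsilon,k}+k,\ \log\alpha_W\}\big).$$
- **The optimal overhead.** For the diameter, the factor $\log(1/\epsilon)$ is necessary for every constant $\lambda$ (Theorem 7).
- **A threshold at 3.** For the diameter, memory $O((M_\epsilon+1)^2\log(1/\epsilon))$ suffices for every $\lambda>3$ (Theorem 6). For $\lambda<3$, no function of $M_\epsilon$ and $\epsilon$ suffices, even if the competitor is charged for its peak memory (Theorem 8).

For ratios close to 1, this answers the question of [14] on every input. Up to the stated factors, there is no stream on which randomization, or advance knowledge of the data, saves memory. For k-center, the comparison is with $(1+\epsilon)$-approximate algorithms. We claim no optimality against algorithms that only achieve ratio $2+\epsilon$.

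### 1.3 Organization of the paper

Section 2 defines the model and the packing number. Section 3 proves the lower bounds that hold on every stream. Sections 4 and 5 present the algorithms for k-center and for the diameter. Section 6 shows that the losses in memory and accuracy are necessary for the diameter, and Sect. 7 concludes.

## 2 Preliminaries

A stream $S$ is a finite sequence of points from a metric space $(\mathcal X,d)$. Different arrivals count as different points, and are called *copies* if they are at distance 0. The window $W$ consists of the last $N$ points, or of all points if there are fewer. For $p\in W$, the suffix $W_p$ consists of $p$ and all later points.

The diameter of a set $X$ is $\Delta_X$. For $C\subseteq X$, let $r_C(X)=\max_{x\in X}d(x,C)$, and let $\mathrm{OPT}_{k,X}$ be its minimum over $|C|\le k$. The aspect ratio $\alpha_W$ is the ratio of the largest to the smallest positive distance in $W$, or 1 if there is none.

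An algorithm *holds* some points of the stream, expired or not. It can evaluate distances only among these points and the arriving one, and a discarded point is lost. In lower bounds, all other storage is free. In upper bounds, we count all words of memory, where a word holds a point, an arrival time or a possibly rounded distance.

An algorithm is *$c$-approximate* if its answer after each stream is correct with probability at least $2/3$. For the diameter, a correct answer is a number $\hat\Delta$ with $\hat\Delta\le\Delta_W\le c\hat\Delta$. For k-center, it lists the arrival times of a set $C\subseteq W$ with $|C|\le k$ and $r_C(W)\le c\,\mathrm{OPT}_{k,W}$.

Let $m_A(S)$ be the expected number of points held by algorithm $A$ after $S$. Then $M_\epsilon(S)$ and $M_{\epsilon,k}(S)$ are the infima of $m_A(S)$ over the $(1+\epsilon)$-approximate algorithms for the two problems. Every prefix of a stream is a stream, so a bound for all $S$ is a bound at all times.

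Fix $k\ge1$, taking $k=1$ for the diameter. The *spread* $R(X)$ is the largest $r$ such that $X$ has $k+1$ points at pairwise distance at least $r$. It is 0 if $|X|\le k$. The spread is monotone under inclusion, and for $k=1$ it is the diameter. We write $R(p)=R(W_p)$. The analysis of Gonzalez's algorithm GON [11] gives the following.

**Fact 1** *Started from any point of $X$, GON returns a set $C$ of at most $k$ centers that contains this point and satisfies $R(X)/2\le \mathrm{OPT}_{k,X}\le r_C(X)\le R(X)$.*

The next two notions measure each point against the spread of its own suffix.

**Definition 1** A set $Y\subseteq W$ is an *$\epsilon$-packing* if $d(p,q)>\epsilon(R(p)+R(q))$ for all distinct $p,q\in Y$. The largest size of an $\epsilon$-packing is $\nu_\epsilon$.

**Definition 2** A set $T\subseteq W$ is a *suffix $\eta$-coreset* if every $p\in W$ has a *proxy* $x\in T\cap W_p$ with $d(p,x)\le\eta R(p)$.

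Let $\Lambda$ be the number of distinct values of $\lfloor\log_2R(p)\rfloor$ over the points $p\in W$ with $R(p)>0$.

**Lemma 1**

*(a) If $T$ is a suffix $\eta$-coreset and $\eta<1/2$, then $R(T\cap W_p)\ge(1-2\eta)R(p)$ for all $p\in W$.*

*(b) There is a suffix $2\epsilon$-coreset of size at most $\nu_\epsilon$.*

*(c) For $\epsilon\le1/8$, we have $\Lambda\le\min\{2\nu_\epsilon,\ 2+\log_2\alpha_W\}$.*

*Proof* For (a), replace $k+1$ points that realize $R(p)$ by their proxies.

For (b), build an $\epsilon$-packing $Y$ greedily, from the newest point to the oldest. A rejected point $p$ has a later $y\in Y$ with $d(p,y)\le\epsilon(R(p)+R(y))\le2\epsilon R(p)$.

For (c), the number $v=R(Y\cap W_p)$ takes at most $\nu_\epsilon$ values as $p$ varies, and $v\le R(p)\le2v$ by (a). The second bound holds because each positive $R(p)$ is a distance in $W$. □

## 3 The memory required by a stream

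In this section $0<\epsilon<1$. We give $\mathcal X\times\mathbb R^n$ the metric $\max\{d(x,x'),\|v-v'\|_\infty\}$. The *lift* of $S$ by a function $\phi$ replaces each point $x$ by $(x,\phi(x))$. If all coordinates of $\phi$ are 1-Lipschitz, the lift has the same distances as $S$, so an algorithm cannot tell the two apart. A later point can nevertheless test $\phi$.

**Lemma 2** *Consider two streams of equal length whose final diameters differ by a factor greater than $c$. With probability at least $1/3$, a $c$-approximate diameter algorithm run on the first stream evaluates a distance that is different in the second.*

*Proof* Use the same random bits on both streams. If no such distance is evaluated, the answers coincide, so one of them is wrong. This has probability at most $2/3$. □

**Lemma 3** *Let $k=1$, and let $p\in W$ satisfy $|W_p|<N$. Let $u>0$, $u\ge R(p)$ and $\rho>\epsilon u$. With probability at least $1/3$, a $(1+\epsilon)$-approximate diameter algorithm holds, after $S$, a point $x$ with*
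$$d(x,p)+d(x,W_p)<\rho. \tag{1}$$

*Proof* The functions $\phi_0(x)=d(x,W_p)$ and $\phi_1(x)=\max\{\phi_0(x),\rho-d(x,p)\}$ are 1-Lipschitz, and they differ exactly where (1) holds. Lift $S$ by $\phi_\theta$, for $\theta\in\{0,1\}$, and append copies of $q=(p,-u)$ until the window has $N$ points and begins at $p$. The final diameter is $u+\theta\rho$. The only distances that depend on $\theta$ join a copy of $q$ to a point satisfying (1). Apply Lemma 2. □

For the rest of the section, fix a largest $\epsilon$-packing $Y$. Since the inequalities in Definition 1 are strict, we can choose $u_p>R(p)$ and $\rho_p\in(\epsilon u_p,u_p)$ such that $d(p,q)>\rho_p+\rho_q$ for distinct $p,q\in Y$. The functions
$$f_p(x)=\max\{0,\ \rho_p-d(x,p)\},\qquad p\in Y,$$
are then 1-Lipschitz and have disjoint supports.

**Theorem 1** *For every stream $S$, with $k=1$, we have $(\nu_\epsilon-1)/3\le M_\epsilon(S)\le\nu_{\epsilon/2}$. Moreover, $M_\epsilon(S)\le|T|$ for every suffix $\epsilon$-coreset $T$.*

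*Proof* All but at most one of the points $p\in Y$ satisfy $|W_p|<N$. For each of them, Lemma 3 shows that the algorithm holds a point in the support of $f_p$ with probability at least $1/3$. Summing over $p$ gives the lower bound.

Given $T$, consider the algorithm that holds all points and evaluates all distances, with one exception. If the distances after $|S|$ arrivals are those of $S$, it discards at that moment every point outside $T$. Its answer $\hat\Delta$ is the largest evaluated distance within the current window.

Suppose that $p$ precedes $q$ in some window and that $d(p,q)$ was not evaluated. Then $p$ was discarded and $q$ arrived afterwards, so $q$ was compared with the proxy of $p$. With $R(p)$ taken at time $|S|$, we get $\hat\Delta\ge d(p,q)-\epsilon R(p)$ and $\hat\Delta\ge R(p)$. Thus the algorithm is $(1+\epsilon)$-approximate. Lemma 1(b) completes the proof. □

**Theorem 2** *For every stream $S$ and every $k\ge 1$, we have $M_{\epsilon,k}(S)\ge(\nu_\epsilon-3k-2)/2$.*

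*Proof* Take $p\in Y$ with $|W_p|\le N-3k-2$, a condition that excludes at most $3k+2$ points. Write $u=u_p$ and $\rho=\rho_p$. By Fact 1, there are points $c_1=p,c_2,\dots,c_k$, possibly repeated, that cover $W_p$ within distance $u$.

Let $e_0,\dots,e_k,g_1,g_2,g_3$ be the standard basis of $\mathbb R^{k+4}$. For $\theta\in\{1,2,3\}$, lift $S$ by
$$\phi_\theta(x)=-f_p(x)\Big(\sum_{j=2}^k e_j+\sum_{i\ne\theta}g_i\Big).$$
Append $3k+2$ points, arranged in $k$ groups:

- Group 1 has three *hubs* $h_{1,i}=(p,ue_1+ug_i)$, for $i=1,2,3$.
- Each group $j\ge2$ has one hub $h_j=(c_j,ue_j)$.
- Each group $j\ge1$ has two *guards* $(c_j,2ue_j\pm ue_0)$.

Pad with copies of a guard until the window has $N$ points and begins at $p$.

The centers $h_{1,\theta},h_2,\dots,h_k$ cover this window within distance $u$. In particular, $h_{1,\theta}$ covers the support of $f_p$. A correct answer therefore has radius less than $u+\rho<2u$.

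A guard is at distance at least $2u$ from everything except its own copies and the hubs of its group. Hence a correct answer consists of exactly one hub from each group. All hubs other than $h_{1,\theta}$ are at distance at least $u+\rho$ from $p$. So the answer contains $h_{1,\theta}$, and it is wrong for the other two values of $\theta$.

Let $\pi$ be the probability that the algorithm holds no point in the support of $f_p$ after $S$. In that event, the three executions with the same random bits coincide. Adding their success probabilities gives $2\le\pi+3(1-\pi)$, so $\pi\le1/2$. Summing over $p$ proves the theorem. □

Counting stored points leaves open whether a more compact encoding could help. For the diameter, the next theorem excludes this once the stream is given only up to isometry. It allows any streaming algorithm that knows the whole space, has free random bits, and keeps its state in a prefix-free binary code.

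**Theorem 3** *For every stream $S$ and integer $b\ge1$, there is a metric space $Z$ with at most $2^{b+1}|S|$ points and the following property. Every algorithm that is $(1+\epsilon)$-approximate for the diameter on streams from $Z$ uses at least $(\nu_\epsilon-1)b/13$ bits in expectation after some isometric copy of $S$.*

*Proof* Let $I$ be the set of pairs $(p,l)$ with $p\in Y$, $|W_p|<N$ and $1\le l\le b$. For $z\in\{0,1\}^I$, let $S_z$ be the lift of $S$ whose coordinate $(p,l)$ is $z_{p,l}f_p$. The supports are disjoint, so each point has at most $2^b$ lifts. Let $Z$ consist of these lifts and the points $q_{p,l}=(p,-u_pe_{p,l})$, where $e_{p,l}$ is a standard basis vector.

Append copies of $q_{p,l}$ to $S_z$ as in Lemma 3. For $x\in W_p$ and $p'\ne p$, we have $f_{p'}(x)\le d(x,p)<u_p$, and also $f_p(x)<u_p$. The final diameter is therefore $u_p+z_{p,l}\rho_p$. Thus each bit of $z$ can be recovered, with probability at least $2/3$, from the state after $S_z$ and the random bits.

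Choose $z$ uniformly. By Fano's inequality, the entropy of the state given the random bits is at least $(1-H_2(1/3))|I|\ge|I|/13$, where $H_2$ is the binary entropy. The expected length of the state is at least this large for some $z$. □

## 4 K-center problem

We now maintain a suffix $O(\epsilon)$-coreset in memory close to $\nu_\epsilon$. There are two obstacles. The memory for one guess of the spread must shrink as soon as the window becomes simpler. Also, we cannot run all guesses between the smallest and the largest distance, since $\nu_\epsilon$ may be far smaller than $\log\alpha_W$.

### 4.1 Algorithm

**One radius.** For $r\ge0$, an *$r$-summary* represents a queue $X$. Points are inserted in arrival order. A *cut at time $\tau$* removes those that arrived before $\tau$, and never removes the newest one.

A *scan* starts at an inserted point and processes all insertions from that point on. It assigns each point to one of its *attractors* within distance $r$. If there is none, the point becomes an attractor and is assigned to itself. The *representative* of an attractor is the newest point assigned to it.

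The summary keeps scans with starting times $a_1<\dots<a_m$ and attractor sets $A_1,\dots,A_m$, under three rules:

1. An inserted point is passed to every scan and also starts a new scan.
2. While some $j$ satisfies $|A_j|\le2|A_{j+2}|$, scan $j+1$ is deleted.
3. On a cut at time $\tau$, the first scan is deleted while $m\ge2$ and $a_2\le\tau$.

The *output* consists of the representatives of the first scan that belong to $X$.

**All radii.** Fix $0<\beta\le1/100$ and $0<\epsilon\le\beta/20$. If $k=1$, let $\kappa=1$ and $\tilde R(X)=\Delta_X$. Otherwise, let $\kappa=2$ and let $\tilde R(X)$ be the radius returned by GON. In both cases $R/\kappa\le\tilde R\le R$.

The set of guesses is $\Gamma=\{0\}\cup\{(1+\beta)^i:i\in\mathbb Z\}$. With $\mu=2$, define
$$U_\gamma=\kappa(1+\beta)^2\gamma,\qquad r_\gamma=2(1+8\beta)\epsilon U_\gamma,\qquad \eta=\frac{2\mu\kappa(1+8\beta)(1+\beta)^2}{1-\beta}\,\epsilon .$$
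These choices give
$$\mu r_\gamma=(1-\beta)\eta\gamma,\qquad \eta\le9\epsilon,\qquad 1-2\eta\ge1/(1+\beta). \tag{2}$$

Each $p\in W$ has a *level* $L(p)\in\Gamma$, which estimates $R(p)$ and never decreases with time. An older point never has a smaller level than a newer one. So $L$ is stored as a step function, and $Q_\gamma=\{p\in W:L(p)\le\gamma\}$ is a suffix of $W$.

A guess $\gamma$ is *active* if $\gamma=0$ or if some $p\in W$ has $\beta\gamma<L(p)\le\gamma$. Each active guess has an $r_\gamma$-summary, and the coreset $T$ is the union of their outputs. Initially there are no summaries. In the following procedure, $W$ already includes the new point $q$.

```
UPDATE(q)
1  T' = (T ∩ W) ∪ {q};  L(q) = 0
2  for each x ∈ T'
3      γ = the largest guess not exceeding R~(T' ∩ W_x)
4      L(p) = max{L(p), γ} for all p ∈ W not later than x
5  delete the summaries of the guesses that are not active
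6  for each active guess γ
7      if γ has a summary
8          insert q, and cut at the first arrival time in Q_γ
9      else create one, and insert T' ∩ Q_γ in arrival order
10 T = the union of the outputs of the summaries
```

A query is answered by solving k-center on $T$.

### 4.2 Algorithm analysis

Let $P_r(X)$ be the largest size of a subset of $X$ with pairwise distances greater than $r$.

**Lemma 4** *An $r$-summary of a queue $X$ uses $O(P_r(X))$ words. Every $p\in X$ is within distance $2r$ of an output point that is not earlier than $p$.*

*Proof* The first scan has processed all of $X$. The representative of the attractor of $p$ in that scan is the required point.

For the memory, we use the following invariant: for $j<m$, at most $2|A_{j+1}|$ attractors of scan $j$ arrived before $a_{j+1}$. When scan $j+1$ is created, there is one such attractor. When two scans become neighbors, the invariant holds by Rule 2. It persists because attractor sets only grow.

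Let $P=P_r(X)$. By Rule 3, all attractors that arrived at time $a_2$ or later belong to $X$. Hence $|A_j|\le P$ for $j\ge2$, and $|A_1|\le2P+P$. (If $m=1$, then $|A_1|=1$.) Rule 2 ensures that $|A_{j+2}|<|A_j|/2$, so $\sum_j|A_j|\le8P$. □

The next lemma shows that errors do not accumulate as summaries are deleted and created again.

**Lemma 5** *After every update, the following hold for each $p\in W$.*

*(a) $L(p)\le R(p)\le\kappa(1+\beta)^2L(p)$.*

*(b) If $\gamma$ is active and $p\in Q_\gamma$, then some point of $W_p$ within distance $\beta\eta\gamma$ of $p$ has been inserted into the current summary of $\gamma$.*

*(c) Some point of $T\cap W_p$ is within distance $\eta L(p)$ of $p$.*

*In particular, $T$ is a suffix $\eta$-coreset, and $R(Q_\gamma)\le U_\gamma$.*

*Proof* We use induction on time. Since $R(p)$ never decreases, the set $T'$ of Line 1 is a suffix $\eta$-coreset of the new window.

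(a) Every value assigned to $L(p)$ is at most the spread of a subset of $W_p$, so $L(p)\le R(p)$. Now let $x$ be the oldest point of $T'\cap W_p$. Lines 3 and 4 and Lemma 1(a) give $L(p)\ge(1-2\eta)R(p)/(\kappa(1+\beta))$. Apply (2).

(b) Let $t$ be the step at which the current summary was created. If $p$ arrived at step $t$ or later, then $p$ itself was inserted. Otherwise, $\gamma$ was inactive at step $t-1$. The level of $p$ was then at most $\gamma$, and hence at most $\beta\gamma$. By (c) at that step, $T$ contained a point $x$ that is not earlier than $p$ and satisfies $d(p,x)\le\beta\eta\gamma$. At step $t$, this point belonged to $T'\cap Q_\gamma$ and was inserted.

(c) The guess $\gamma=L(p)$ is active. The point given by (b) lies in $Q_\gamma$, so it is still in the queue. By Lemma 4 and (2), an output point in $W_p$ is within distance $\beta\eta\gamma+\mu r_\gamma=\eta\gamma$ of $p$. □

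It remains to charge all the summaries to the packing number. Write $P_\gamma=P_{r_\gamma}(Q_\gamma)$. Hidden constants may depend on $\beta$.

**Lemma 6** *There are $O(\Lambda)$ positive active guesses, and*
$$\sum_{\gamma\text{ active}}P_\gamma=O(\nu_\epsilon\log(1/\epsilon)+k\Lambda).$$

*Proof* If $\gamma>0$ is active, then some $p$ has $\beta\gamma<R(p)\le3\gamma$, by Lemma 5(a). This proves the first claim.

Let $Y_\gamma\subseteq Q_\gamma$ realize $P_\gamma$. Since $r_\gamma\ge2\epsilon R(Q_\gamma)$, each $Y_\gamma$ is an $\epsilon$-packing. In particular, $P_0\le\nu_\epsilon$.

Divide the positive active guesses into classes according to their exponent modulo $J=\lceil\log_{1+\beta}(1/(\beta\epsilon))\rceil$. Let $\gamma'<\gamma$ be consecutive guesses of one class, so that $U_{\gamma'}\le\beta\epsilon U_\gamma$. Remove from $Y_\gamma$ all points within distance $\epsilon(U_\gamma+U_{\gamma'})$ of $Q_{\gamma'}$.

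By Fact 1, $Q_{\gamma'}$ is covered by $k$ balls of radius $U_{\gamma'}$. Two points removed because of the same ball would be at distance at most $2\epsilon U_\gamma+4U_{\gamma'}\le r_\gamma$, which is impossible. So at most $k$ points are removed from $Y_\gamma$.

The set $Q_{\gamma'}$ contains $Y_{\gamma''}$ for every $\gamma''\le\gamma'$. Hence the remaining sets of one class are disjoint, and their union is an $\epsilon$-packing. Summing over the $J=O(\log(1/\epsilon))$ classes proves the lemma. □

The following theorem collects the guarantees of the algorithm.

**Theorem 4** *Let $k\ge1$ and $0<\epsilon\le1/2000$. There is a deterministic algorithm that, after every stream $S$, uses*
$$O\big((M_{\epsilon,k}(S)+k)\log(1/\epsilon)+k\min\{M_{\epsilon,k}(S)+k,\ \log\alpha_W\}\big)$$
*words. It returns a $(1+36\epsilon)$-approximate k-center solution by exhaustive search on its coreset, or a $(2+18\epsilon)$-approximate solution by running GON on it. An update takes time polynomial in $k$ and in the memory before and after the update.*

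*Proof* Take $\beta=1/100$. Every value of $L$ is an active guess, so Lemmas 4 and 6 bound the whole memory by $O(\nu_\epsilon\log(1/\epsilon)+k\Lambda)$. Theorem 2 and Lemma 1(c) give the stated form. The time bound follows from the procedure.

Every point of $W$ is within distance $\eta R(W)\le2\eta\,\mathrm{OPT}_{k,W}$ of $T$. Replacing optimal centers by their proxies gives $\mathrm{OPT}_{k,T}\le(1+2\eta)\mathrm{OPT}_{k,W}$. So an optimal solution for $T$ has ratio at most $1+4\eta$ on $W$. By Fact 1, GON has radius at most $R(W)\le2\,\mathrm{OPT}_{k,W}$ on $T$, and thus ratio at most $2+2\eta$ on $W$. Finally, $\eta\le9\epsilon$. □

The algorithm also meets the worst-case bound of [14]. A ball of radius $U\ge r$ in $W$ contains at most $(4U/r)^{D_W}$ points at pairwise distance greater than $r$ [14, Fact 2]. Hence $P_\gamma\le k(2/\epsilon)^{D_W}$, and the memory is $O(k(2/\epsilon)^{D_W}(1+\log\alpha_W))$.

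## 5 Diameter estimation

We now set $k=1$, so that $R(p)$ is the diameter of $W_p$. Returning $\Delta_T$ would incur the proxy error at both ends of a diametral pair. We incur it only once by comparing each arriving point with the coreset.

### 5.1 Linear memory

The algorithm keeps a second step function $E$ on the window, with value 0 for a new point. After Line 1 of UPDATE($q$), it does the following for each $x\in T'$ with $d(x,q)>0$. It rounds $d(x,q)$ down to a power of $1+\beta\epsilon$, and raises $E(p)$ to at least this value for all $p$ not later than $x$. A query returns the value of $E$ at the oldest point of the window.

**Lemma 7** *The returned value has approximation ratio $1+(2\mu+O(\beta))\epsilon$, with an absolute hidden constant. The function $E$ takes $O(\nu_\epsilon/\beta)$ values.*

*Proof* Clearly $E(p)\le R(p)$. Consider a diametral pair of $W_p$. When its later point arrived, $T'$ contained a proxy of the earlier point. This proxy lies in $W_p$ and is within distance $\eta R(p)$ of that point. Hence
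$$E(p)\ge(1-\eta)R(p)/(1+\beta\epsilon).$$
The ratio follows from $\eta=2\mu(1+O(\beta))\epsilon$ and $\epsilon\le\beta/20$.

Let $Y$ be the coreset of Lemma 1(b).  Then $E(p)$ is within a factor $1+O(\epsilon)$ of $R(Y\cap W_p)$. The latter takes at most $\nu_\epsilon$ values, and each of them allows $O(1/\beta)$ values of $E$. □

**Theorem 5** *For every $\lambda>4$, there are $C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, a deterministic $(1+\lambda\epsilon)$-approximate diameter algorithm uses at most $C(M_\epsilon(S)+1)\log(1/\epsilon)$ words after every stream $S$.*

*Proof* Choose $\beta$ small enough in Lemma 7, with $\mu=2$. Lemmas 1(c), 4, 6 and 7 bound the memory by $O(\nu_\epsilon\log(1/\epsilon))$. Theorem 1 gives $\nu_\epsilon\le3M_\epsilon(S)+1$. □

### 5.2 Better accuracy with quadratic memory

The factor 4 comes from two steps of length about $2\epsilon R(p)$: from a point to its attractor, and from the attractor to a later point. We shorten the second step by half. Attractors for which this fails will force every competitor to hold additional points.

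Modify the $r$-summary as follows. Each attractor keeps a *witness*, which is the newest inserted point within distance $r/2$ of it. Call an index $j\le m-2$ *blocked* if some attractor of scan $j$ has a witness that arrived before $a_{j+2}$. Rule 2 now applies only to indices that are not blocked. The output consists of all witnesses that belong to $X$.

**Lemma 8** *In the modified summary, every $p\in X$ is within distance $3r/2$ of an output point that is not earlier than $p$. Its memory is $O((g+1)P_r(X))$ for some $g\ge0$ with the following property. There are points $y_1,\dots,y_g\in X$, in arrival order, such that, for $i<g$, every inserted point not earlier than $y_{i+1}$ is at distance greater than $r/2$ from $y_i$.*

*Proof* Let $j$ be the last scan that starts no later than $p$. We claim that the witness of the attractor of $p$ in scan $j$ is not earlier than $p$. This holds when $p$ is inserted, because $p$ starts its own scan.

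When Rule 2 deletes scan $j+1$, all witnesses of scan $j$ arrived at time $a_{j+2}$ or later. So the claim holds for the points that scan $j$ takes over. Witnesses only become newer, so the claim persists. The distance from $p$ to the witness is at most $r+r/2$.

As in Lemma 4, every scan has at most $3P_r(X)$ attractors. If $j\le m-2$ is not blocked, then $|A_{j+2}|<|A_j|/2$. Suppose that $f$ indices are blocked. The sizes of the scans then form at most $f+2$ geometrically decreasing sequences, and their sum is at most $6(f+2)P_r(X)$.

Choose $g\ge(f-1)/2$ blocked indices $j\ge2$ of equal parity. For each, take an attractor that blocks it. This attractor arrived in $[a_j,a_{j+2})$, and no point inserted from time $a_{j+2}$ on is within distance $r/2$ of it. These attractors are the required $y_1,\dots,y_g$. □

**Theorem 6** *For every $\lambda>3$, there are $C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, a deterministic $(1+\lambda\epsilon)$-approximate diameter algorithm uses at most $C(M_\epsilon(S)+1)^2\log(1/\epsilon)$ words after every stream $S$.*

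*Proof* Use the modified summaries, with $\mu=3/2$. Lemmas 5–7 hold with the same proofs, using Lemma 8 in place of Lemma 4, and now $\eta\le4\epsilon$. The ratio follows for small enough $\beta$. For the memory, it suffices to prove that $g=O(M_\epsilon(S)+1)$ in every summary.

For $\gamma=0$, the queue has diameter 0, so $g\le1$. Let $\gamma>0$, $U=U_\gamma$ and $\rho=(1+\beta)\epsilon U$. Lemmas 8 and 5(b) give, for $i<i'$,
$$d(y_i,W_{y_{i'}})>r_\gamma/2-\beta\eta\gamma\ge(1+4\beta)\epsilon U.$$

Suppose that a point $x$ satisfies (1) for both $p=y_i$ and $p=y_{i'}$. Then
$$(1+4\beta)\epsilon U<d(y_i,x)+d(x,W_{y_{i'}})<\rho-d(x,W_{y_i})+d(x,W_{y_{i'}}).$$
Thus $d(x,W_{y_{i'}})$ exceeds $d(x,W_{y_i})$ by more than $3\beta\epsilon U$. Both numbers lie in $[0,\rho)$. So any one point $x$ satisfies (1) for at most $1/\beta$ of the points $y_i$.

Lemma 3, with $u=U$, applies to all but at most one of the $y_i$. Therefore $(g-1)/3\le M_\epsilon(S)/\beta$. □

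## 6 Limits of instance optimality

This section concerns the diameter. We now use lifts that are not isometric, but that change only distances the algorithm is unlikely to evaluate.

### 6.1 The memory overhead

**Theorem 7** *Fix an integer $\lambda\ge1$. Let $\epsilon$ be small enough, and let $N$ be large enough in terms of $\epsilon$. For every $(1+\lambda\epsilon)$-approximate algorithm $A$, some stream $S$ has $m_A(S)=\Omega((M_\epsilon(S)+1)\log(1/\epsilon))$, where the constant depends only on $\lambda$.*

*Proof* Let $B=\lambda+1$ and $H=\lfloor\log_B(1/\epsilon)\rfloor-1$, so that $\epsilon B^{H+1}\le1$. Take a complete tree of height $H$ with $\lambda+2$ children per internal node. Let $h(v,v')$ be the height of the lowest common ancestor of the leaves $v$ and $v'$.

The stream visits the leaves in order, and leaf $v$ contributes the points $(v,1),\dots,(v,H)$. For $v\ne v'$, the distance between $(v,j)$ and $(v',j)$ is $\epsilon B^{h(v,v')}$. Points with different second components are at distance 1.

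Between consecutive leaves $v$ and $v'$, insert a copy of the *marker* $y_{h(v,v')}$. The marker $y_h$ is at distance $B^h$ from all leaf points and all lower markers. These distances form an ultrametric. Take $N$ larger than the length of the stream.

Consider the prefix ending with leaf $v$. The points of $v$, with the latest copy of each marker, form a suffix $\epsilon$-coreset. By Theorem 1, this prefix has $M_\epsilon\le2H$.

Now fix $j$ and a node $w$ of height $h\ge1$, with children $w_0,\dots,w_{\lambda+1}$. Set $\phi(v,j)=(\lambda+1-i)\epsilon B^h$ for leaves $v$ below $w_i$, and set $\phi=0$ on all other points. Stop the stream after the last leaf below $w$, and lift it by either $0$ or $\phi$. Let $x_0$ be the first point below $w$. Append copies of $(x_0,-B^h)$ until the window has $N$ points and begins at $x_0$. The two diameters are $B^h$ and $(1+(\lambda+1)\epsilon)B^h$.

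Since $\phi\le\epsilon B^{h+1}\le1$, only two kinds of distances differ between the lifts:

- those between points with second component $j$ below nonadjacent children of $w$;
- those between an appended point and a point with $\phi>0$.

To evaluate one of them, $A$ must hold a point $(v',j)$ from one child of $w$ throughout a later child. By Lemma 2, this happens with probability at least $1/3$.

Choose a leaf $v$ uniformly. For each pair $(h,j)$, with probability at least $1/(3\lambda+6)$, the algorithm holds after $v$ a point $(v',j)$ with $h(v,v')=h$. The $H^2$ pairs correspond to disjoint sets of points. Hence some prefix ending with a leaf has $m_A\ge H^2/(3\lambda+6)$, while $M_\epsilon\le2H$. □

### 6.2 The accuracy threshold

In the last theorem, the competitor uses little memory during the entire stream. Its advantage is that it knows which points will occur again.

**Theorem 8** *Let $0<\epsilon\le1/3$ and $c<1+3\epsilon$, and let $N$ be large enough. For every $c$-approximate algorithm $A$, there is a stream $S$ with $m_A(S)=\Omega(N^{1/15})$ on which some deterministic $(1+\epsilon)$-approximate algorithm never holds more than seven points.*

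*Proof* For an integer $s\ge1$, set
$$a=100s,\quad b=101sa,\quad n=100sb,\quad m_2=100sn,\quad m_1=100snm_2.$$

*The streams.* The base stream $S_0$ has $n$ *rounds*. Round $i$ consists of a point $p_i$ of type 3, followed by $m_2$ *blocks*. A block consists of a point of type 2, followed by $m_1$ points of type 1. Each of these typed points is immediately followed by a copy of a point $y$ and then a copy of a point $h_0$.

The distances are as follows:

- Points of types 1 and 2 are at distance 1.
- A point of type 3 and a later point of type 2 are at distance 1.
- All other pairs of typed points are at distance 2.
- The distance from $h_0$ to a typed point equals its type.
- The point $y$ is at distance $1/\epsilon$ from everything else.

The distances between typed points lie in $\{1,2\}$ and are at least the differences of their types, so this is a metric. The stream has length $O(s^{15})$, and we take the largest $s$ for which its length is below $N$.

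A *planted* stream is obtained by selecting one point of type 2 in each round and one point of type 1 in each block. The selected points of type 1 become copies of one point $h_1$. Those of type 2 become copies of one point $h_2$, at distance 1 from all points of type 3. All other distances stay the same, and we again have a metric.

*The competitor.* Fix a planted stream. The competitor holds the latest copy of each of $y,h_0,h_1,h_2$. It holds each unselected point of type $\ell$ until the next copy of $h_{\ell-1}$ arrives. This takes at most seven points.

It compares each new point with all points it holds. If a distance differs from that in the planted stream, or if the input outlasts that stream, it stops discarding points. Its answer is the largest evaluated distance within the window.

On any input, a discarded point has a later held point at distance 0 or 1. In the second case, its distance $1/\epsilon$ to the following copy of $y$ was evaluated. So the answer is either exact or at least $\max\{1/\epsilon,\Delta_W-1\}$. The competitor is therefore $(1+\epsilon)$-approximate.

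Suppose, for a contradiction, that $m_A\le s$ on all prefixes of all planted streams.

*Passing to the base stream.* Run $A$ on $S_0$, and select the points of a planted stream uniformly and independently. The *deadline* of a selected point is the end of its round for type 2, and the end of its block for type 1. Let $G_t$ be the event that no selected point with deadline before time $t$ is held at its deadline. Let $G$ be the same event for all selected points.

Every distance changed by planting joins a selected point to a point arriving after its deadline. On $G_t$, the executions on $S_0$ and on the planted stream, with the same random bits, therefore agree through time $t$. If $Z_t$ is the number of points held at time $t$ on $S_0$, then
$$\mathbb E[Z_t\mathbf 1_G]\le\mathbb E[Z_t\mathbf 1_{G_t}]\le s. \tag{3}$$

A selection with deadline $t$ is independent of the execution on $S_0$ and of the selections with earlier deadlines. Considering the first deadline at which $G$ fails, we obtain from (3)
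$$\Pr[\text{not }G]\le ns/m_2+nm_2s/m_1=1/50.$$

*Perturbing one round.* Fix $i\le n-b$. Define $\phi_0$ and $\phi_1$ to be 0 on $y$ and $h_0$, and as follows on typed points.

| Points | $\phi_0$ | $\phi_1$ |
|---|---|---|
| Rounds before $i$ | 1 | 1 |
| The point $p_i$ | 0 | 3 |
| Other points of rounds $i,\dots,i+a-1$ | 0 | $\min\{\text{type},2\}$ |
| Rounds $i+a,\dots,i+b-1$ | 0 | 1 |
| Later rounds | 0 | 0 |

Lift $S_0$ by $\phi_\theta$, and append copies of $(h_0,-1/\epsilon)$ until the window has $N$ points and begins at $p_i$. The diameter is $1/\epsilon+3\theta$.

The lift by $\phi_0$ is isometric. The lift by $\phi_1$ preserves all distances to $y$ and $h_0$. It also preserves the distances from $p_i$ to earlier typed points and to points of type 1 in rounds before $i+b$, since these distances equal 2.

Consequently, $A$ can evaluate a distance that depends on $\theta$ only if, in its execution on $S_0$, it holds

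1. $p_i$ at the start of round $i+a$; or
2. a point of rounds $i,\dots,i+a-1$ at the start of round $i+b$; or
3. a point of rounds $i,\dots,i+b-1$ at the end of $S_0$.

By Lemma 2, for every $i$, at least one of these events occurs with probability at least $1/3$.

*Counting.* Let $K$ be the number of pairs consisting of a round and a point held at its start. Event 1 accounts for $a$ such pairs, and different values of $i$ account for different pairs. So it occurs for at most $K/a$ indices.

Event 2 accounts for at least $b-a$ pairs, and each pair is counted for at most $a$ indices. So it occurs for at most $Ka/(b-a)$ indices. Event 3 occurs for at most $bZ_{|S_0|}$ indices.

By (3), each of these three counts, multiplied by $\mathbf 1_G$, has expectation at most $n/100$. Averaging over the $n-b\ge0.99n$ indices gives $1/3\le1/50+1/33$, a contradiction. Hence some prefix $S$ of a planted stream has $m_A(S)>s$. □

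## 7 Conclusions

In the distance oracle model, the memory needed for accurate diameter estimation on an individual stream is governed by a packing number of its window. One deterministic algorithm attains this bound on all streams, up to a constant factor in the error and an optimal factor $\log(1/\epsilon)$ in memory. The same algorithm solves k-center, with the additional terms in $k$ stated in Theorem 4.

Two questions remain open. For ratio $1+\lambda\epsilon$ with $3<\lambda\le4$, we do not know whether the quadratic bound of Theorem 6 can be made linear. We also do not know the memory required by each stream when algorithms need only be correct on Euclidean inputs, because our lifts do not preserve Euclidean structure.
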